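\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\textsc{ballCutter}}
\newcommand{\algc}{\textsc{treeCutter}}
\newcommand{\algs}{\textsc{starMaker}}
\newcommand{\algst}{\textsc{treeletStar}}

\title{A One-Phase Active Learning Algorithm\\ for Link Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Cesa-Bianchi, Gentile, Vitale and Zappella on link classification in signed networks. When the edge signs of a graph $G=(V,E)$ of diameter $D_G$ are a random perturbation of a two-clustering, $|V|-1+(|V|/k)^{3/2}$ queries suffice to predict the other signs within a factor $\scO(\min\{k,D_G\})$ of the optimal number of mistakes. The original proof cuts a spanning tree into pieces, contracts them, and clusters the contracted graph. We show that all this can be replaced by classical ball growing with one added rule: no ball stops before radius $k$. The analysis then comes down to Bernoulli's inequality. It gives the explicit factor $6\min\{k,D_G\}-2$ and running time $\scO(|E|)$ for every $k\ge1$.
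\end{abstract}

\section{Introduction}
In a signed network every edge is positive or negative, recording for instance trust or distrust between two users. The theory of social balance~\cite{ha53} suggests that the nodes tend to form two camps, with positive edges inside the camps and negative edges across. An active learner for link classification exploits this tendency. It looks at the graph, asks for the signs of a few edges, and predicts all the others.

Cesa-Bianchi, Gentile, Vitale and Zappella~\cite{cgvz12} introduced a model in which each sign disagrees with the two camps with probability at most $p$, and analyzed a learner that queries a low-stretch spanning tree. In~\cite{cgvz13} they obtained a tradeoff between queries and mistakes: about $|V|+(|V|/k)^{3/2}$ queries bring the number of mistakes within a factor $\scO(k)$ of the optimum. Their construction has two levels. A spanning tree is cut into shallow subtrees, and the graph obtained by contracting these is cut into stars, which are then joined pairwise.

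The combinatorial task behind this result is to build a \emph{spanner}, a sparse subgraph in which the endpoints of each edge of $G$ remain close. A standard method is to grow a ball until its growth slows down, remove it, and repeat. The method is due to Awerbuch~\cite{aw85} and to Peleg and Sch\"affer~\cite{ps89}, and the version we use is usually credited to Halperin and Zwick~\cite{hz96}. Spanners with barely more than $|V|$ edges have also been built greedily~\cite{add93}, by random shifts~\cite{en17}, and by contracting clusters~\cite{beg22}.

In this paper we show that one level is enough. The purpose of the contraction is to make each unit of the construction contain at least $k$ nodes. A ball that is still growing at radius $k$ already contains that many, so it suffices to postpone the stopping test until radius $k$. The same rule accounts for the dependence on the diameter. The ball-growing loop and its edge count are classical, and predicting along short circuits comes from~\cite{cgvz12,cgvz13}. Our contribution is the observation that the postponed test yields the whole tradeoff. The proof uses no outside results.

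\section{Preliminaries and notation}
Let $G=(V,E)$ be a connected undirected graph with $n=|V|\ge2$ nodes and diameter $D_G$. Each edge $(i,j)$ has a label $Y_{i,j}\in\{-1,+1\}$. In a \emph{$p$-stochastic assignment}, where $0\le p<\frac12$, one fixes arbitrary signs $x_i\in\{-1,+1\}$ on the nodes, labels each edge $(i,j)$ by $x_ix_j$, and then flips a random set of labels. Each label is flipped with probability at most $p$. The flips may be arbitrarily correlated.

An active learner chooses a query set $E_0\subseteq E$ knowing only $G$. It receives the labels of $E_0$ and predicts those of the \emph{test edges} $E\setminus E_0$. We write $M$ for its number of mistakes. If the flips are independent and have probability exactly $p$, then each test label is independent of the queried ones and takes either value with probability at least $p$. Hence no learner can guarantee less than $\E M=p\,|E\setminus E_0|$ (compare \cite[Fact~1]{cgvz13}). We say that a learner has \emph{optimality factor} $c$ if $\E M\le c\,p\,|E\setminus E_0|$ for every $p$-stochastic assignment.

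The \emph{parity} of a path is the product of its labels. For nodes $i,j$ of a tree $T$, we denote by $\pi_T(i,j)$ the parity of the path that joins them in $T$.

\section{The algorithm and its analysis}
We first recall the guarantees to be proved. The main result of~\cite{cgvz13} (Theorem~4 there, with the complexity bounds of Theorem~5) provides, for each integer $k\ge2$, a learner \algst$(k)$ such that
\begin{equation}\label{e:target}
\E M=\scO\bigl(\min\{k,D_G\}\bigr)\,p|E|
\quad\text{and}\quad
|E_0|\le n-1+\Bigl(\frac{n-1}{k}+1\Bigr)^{3/2}.
\end{equation}
It runs in time $\scO\bigl(|E|+\frac nk\log\frac nk\bigr)$ and space $\scO(|E|)$. Theorem~3 of that paper states $\E M\le5p|E|$ and $|E_0|\le n-1+n^{3/2}$ for a second learner, \algs. Both results assume that $|E|$ is at least twice the query bound, so that $|E_0|\le|E|/2$. We obtain all of these guarantees with a single, different learner.

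Probability enters only through the following union bound. It is Fact~2 of~\cite{cgvz13}, except that we also count a possible flip of the test edge itself.

\begin{fact}\label{f:circuit}
Suppose each test edge is predicted by the parity of a path of queried edges that joins its endpoints and is chosen independently of the labels. If each such path forms with its test edge a circuit of at most $c$ edges, then $\E M\le c\,p\,|E\setminus E_0|$.
\end{fact}
\begin{proof}
If no edge on the circuit of $(i,j)$ is flipped, the parity of the path telescopes to $x_ix_j=Y_{i,j}$. So a mistake on $(i,j)$ has probability at most $cp$.
\end{proof}

Our learner, called \alg, is given in Figure~\ref{f:alg}. Each round grows a ball in what is left of the graph, queries a breadth-first tree of the ball, and deletes the ball except for its last layer. The radius $h$ in Line~3 exists because the balls eventually stop growing. For $k=1$, the query set is the classical ball-growing spanner~\cite{ps89,hz96}.

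\begin{figure}[h!]
\hrule\vspace{.03in}
\begin{tabbing}
\alg$(k,\eps)$ \qquad Parameters: integer $k\ge1$, real $\eps>0$\\
Initialization: $H\leftarrow G$.\\
{\tt 1.\ } \textbf{While} $H$ has a node $v$\\
{\tt 2.\ } \qquad Let $B_r$ denote the set of nodes at distance at most $r$ from $v$ in $H$\\
{\tt 3.\ } \qquad $h\leftarrow$ the least integer $r\ge k$ such that $|B_r|\le(1+\eps)|B_{r-1}|$\\
{\tt 4.\ } \qquad Query the edges of a breadth-first tree $T$ rooted at $v$ and spanning $B_h$\\
{\tt 5.\ } \qquad \textbf{For each} other edge $(i,j)$ of $H$ with $i\in B_{h-1}$, predict $\pi_T(i,j)$\\
{\tt 6.\ } \qquad Delete from $H$ the nodes of $B_{h-1}$ and all edges incident to them
\end{tabbing}
\hrule
\caption{\label{f:alg}\alg\ pseudocode.}
\end{figure}

Line~5 makes sense because every neighbor of $B_{h-1}$ in $H$ lies in $B_h$. Every edge of $T$ has an endpoint in $B_{h-1}$, so a round queries or predicts precisely the edges it deletes. Thus each edge of $G$ is handled exactly once. The balls and trees do not depend on the labels, so all queries can be made in advance.

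\begin{fact}\label{f:ball}
\alg$(k,\eps)$ queries at most $n-1+\eps n$ edges. If $m\ge1$ is an integer with $k(1+\eps)^m\ge n$, then every circuit it uses for prediction has at most $2(k+m-1)$ edges.
\end{fact}
\begin{proof}
A round queries $|B_h|-1\le(1+\eps)|B_{h-1}|-1$ edges. The deleted sets $B_{h-1}$ partition $V$, so summing over the rounds gives the first claim.

In Line~5, node $i$ has depth at most $h-1$ in $T$ and node $j$ has depth at most $h$, so the circuit has at most $2h$ edges. Suppose that $h\ge k+m$. Then the test in Line~3 fails for $r=k,\dots,k+m-1$. The failure at $r=k$ shows that some node is at distance exactly $k$ from $v$, and a shortest path to it has $k$ nodes in $B_{k-1}$. Therefore
\[
|B_{k+m-1}|>(1+\eps)^m\,|B_{k-1}|\ge(1+\eps)^m\,k\ge n,
\]
which is impossible.
\end{proof}

The main theorem is the case $m=2k$. The few remaining lines of its proof are in the appendix.

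\begin{theorem}\label{t:main}
Let $k\ge1$ be an integer and let $\eps=\sqrt{n/k^3}$. On any connected graph $G$ with $p$-stochastic labels, \alg$(k,\eps)$ satisfies
\[
\E M\le\bigl(6\min\{k,D_G\}-2\bigr)\,p\,|E\setminus E_0|
\quad\text{and}\quad
|E_0|\le n-1+\Bigl(\frac nk\Bigr)^{3/2}.
\]
\end{theorem}

Since $\frac nk\le\frac{n-1}{k}+1$, this implies~(\ref{e:target}), and it gives $|E_0|\le|E|/2$ under the density assumption of~\cite{cgvz13}. For $k=1$ we get factor $4$ with at most $n-1+n^{3/2}$ queries, which implies the guarantee stated for \algs.

Let us compare this argument with the other routes to~(\ref{e:target}). The proof in~\cite{cgvz13} needs a partition of a spanning tree, a contracted graph, a partition of that graph into stars of largest degree, and a maximization over partitions to count the edges between stars. The spanner literature allows a shortcut: keep the contraction, as in the reduction of Bezdrighin et al.~\cite[Theorem~1.2]{beg22}, and replace the stars by a ball-growing spanner of stretch $3$. That route still needs the case $k=1$ of Fact~\ref{f:ball}. In addition, it must construct the clusters, bound their number and radius, and lift paths from the contracted graph back to $G$. Here those steps are replaced by the inequality $|B_{k-1}|\ge k$.

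Among the constructions without contraction, the greedy spanner~\cite{add93} draws its size bound from theorems on the girth of sparse graphs~\cite{ahl02,bs02}, and we know of no linear time implementation of it. The usual analysis of ball growing starts from $|B_0|=1$ and bounds the radius by about $\log_{1+\eps}n$. For our $\eps$, this is $\scO(k)$ only when $k=\scO(n/\log^2n)$. The same restriction applies to the bound of Elkin and Neiman~\cite[Corollary~9]{en17}, whose randomized spanner of stretch $2k-1$ has $n+\scO(\frac nk\log n)$ edges when $k\ge\ln n$. These bounds also leave the term $D_G$ to a separate argument. Starting the test at radius $k$ takes care of both points, and needs no case distinction on the size of $k$ relative to $n$.

\subsection{Refinements}
Other choices of $\eps$ in Fact~\ref{f:ball} give other tradeoffs. They are not needed for Theorem~\ref{t:main}.

First, the exponent $3/2$ can be lowered. For an integer $t\ge1$, let $\eps=\frac1k(n/k)^{1/t}$. By Bernoulli's inequality $k(1+\eps)^{tk}\ge k(k\eps)^t=n$, so we may take $m=tk$. Thus $n-1+(n/k)^{1+1/t}$ queries give optimality factor $2(t+1)k-2$.

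Second, the tradeoff of the intermediate learner \algc\ \cite[Theorem~2]{cgvz13} follows as well. For $k\ge2$, let $\eps=n/(2k^2)$. Then
\[
(1+\eps)^k\ge(1+k\eps/2)^2\ge2k\eps=n/k,
\]
so we may take $m=k$. Thus $n-1+n^2/(2k^2)$ queries give factor $4k-2$. To bring in the diameter, draw a breadth-first spanning tree of $G$ beforehand, and query only this tree if its height is less than $2k$. Otherwise $D_G\ge2k$, and we run \alg. In both cases the factor is at most $\min\{4k-1,\,2D_G+1\}$.\footnote{The bound stated in~\cite{cgvz13} is $\min\{4k+1,2D_G\}\,p|E|$, which does not count a flip of the test edge. On a large complete graph \algc\ queries a star, and under independent flips it errs on each test edge with probability $3p(1-p)^2+p^3$. So $2D_G$ should read $2D_G+1$ there.}

\subsection{Complexity analysis and implementation}
Each round is one truncated breadth-first search, which reads only the adjacency lists of the nodes about to be deleted. No priority queue is needed, so the logarithmic term in the running time of~\cite{cgvz13} disappears.

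\begin{theorem}\label{t:time}
For every $k\ge1$, the learner of Theorem~\ref{t:main} selects its queries and predicts all test edges in time and space $\scO(|E|)$, with constants independent of $k$.
\end{theorem}

\section{Conclusions}
The tradeoff of~\cite{cgvz13} between queries and mistakes follows from one ball-growing loop whose stopping test starts at radius $k$. The argument bounds the longest circuit used for prediction, although the union bound in Fact~\ref{f:circuit} only needs the average length. It would be interesting to know whether an equally simple learner can exploit this difference.

\section{Appendix with missing proofs}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Since $\eps n=(n/k)^{3/2}$, Fact~\ref{f:ball} gives the query bound. By Bernoulli's inequality,
\[
k(1+\eps)^{2k}\ge k(1+k\eps)^2\ge k^3\eps^2=n.
\]
So Fact~\ref{f:ball} applies with $m=2k$, and every circuit has at most $6k-2$ edges. If $D_G<k$, then $B_{k-1}=V$ in the first round, which is therefore the only round. Its tree has height at most $D_G$, so every circuit has at most $2D_G+1\le6D_G-2$ edges. Fact~\ref{f:circuit} now gives the mistake bound.
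\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:time}]
Store $G$ as adjacency lists, delete nodes by marking them, and find the successive roots in a single pass through $V$. In each round, run a breadth-first search from $v$ one layer at a time, skipping deleted nodes. The set $B_r$ is known once the lists of $B_{r-1}$ have been read, and the test in Line~3 is the integer comparison
\[
k^3\bigl(|B_r|-|B_{r-1}|\bigr)^2\le n\,|B_{r-1}|^2.
\]
Stop at the first $r\ge k$ that passes the test, or as soon as a layer is empty. In the latter case $B_{h-1}=B_h$ is the set already found. Either way, only the lists of $B_{h-1}$ have been read.

As in~\cite{cgvz13}, set $y_v=1$, and set $y_j=y_iY_{i,j}$ whenever $j$ is a child of $i$ in $T$. Then $\pi_T(i,j)=y_iy_j$ for all $i,j\in B_h$, so a second reading of the same lists makes all the predictions of the round. Every node of $B_h$ other than $v$ occurs in these lists, which pays for setting and clearing its tag and search mark. A round thus takes time proportional to the sum of the degrees in $G$ of the nodes it deletes, and the total is $\scO(|E|)$.

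To make all queries in advance, run the loop once without labels to list $E_0$, and once more to predict. We store a constant number of words per node and edge.
\end{proof}

\end{document}
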